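# Sharp High-Probability Analysis of the EXP3 Algorithm in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

EXP3 is the basic importance-weighted algorithm for multiarmed bandits. For stochastic environments with $K$ arms, Seldin et al. [2012] gave a regret bound of order $(\ln K)\sqrt{KT\ln(K/\delta)}$ at confidence $1-\delta$, after reducing the learning rate by a $\delta$-dependent factor. We prove a high-probability bound for the unmodified algorithm with leading term $3\sqrt{KT\ln K}$. Halving the exploration lowers the constant to $2$, and both constants are sharp. The bound has an additional term of order $T^{1/4}/\delta$, up to logarithms, which we show to be necessary. Restarts remove that term and give $O(\sqrt{KT\ln K\,\ln(K/\delta)})$ for all $T$ and $\delta$.

## 1. Introduction

In a multiarmed bandit game a player repeatedly chooses one of $K$ arms and sees only the reward of that arm. The rewards may be drawn from fixed distributions (the stochastic setting) or selected by an opponent (the adversarial setting). In either case, a bound on the expected regret says little about a single run, and one would like the same bound to hold with high probability.

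The EXP3 algorithm of Auer et al. [2002] has expected regret $O(\sqrt{KT\ln K})$. As its authors observed, its cumulative reward estimates can fluctuate on the scale $T^{3/4}$. The usual route to high-probability bounds is therefore to bias the estimates, as in EXP3.P [Auer et al., 2002] and EXP3-IX [Neu, 2015]. For EXP3-IX, the resulting leading constant is twice that of the in-expectation bound.

Seldin et al. [2012] studied whether the bias can be avoided in the stochastic setting. They analyzed EXP3C, a version of EXP3 that learns slowly enough to keep the probability of the best arm above a constant multiple of $1/K$. Their theorem does not cover the algorithm in their experiments, and its bound exceeds that of EXP3-IX by a factor of order $\ln K$. We know of no later published improvement. Recent work examines related dynamics for softmax policy gradient [Lattimore, 2026] and Tsallis-INF [Riou and Honda, 2026].

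At the usual learning rate, the probability of the best arm can fall to the exploration floor. Our analysis allows this and measures what it costs.

### 1.1. Summary of the Main Contributions

Theorem 1 bounds the regret of EXP3 at its usual learning rate, which depends on neither $T$ nor $\delta$. The leading constant is $3$, or $2$ with half the exploration, compared with $4$ for anytime EXP3-IX. For long horizons, tuning the rate to $\delta$ removes the entire factor $\ln K$ from the bound of Seldin et al. [2012].

Theorem 4 shows that the leading constants cannot be reduced and that the term polynomial in $1/\delta$ is necessary. Corollary 5 then gives the exact growth exponent of the regret at every polynomial confidence level.

Theorem 6 treats EXP3 with restarts. It improves the order of the bound of Seldin et al. [2012] by $\sqrt{\ln K}$, with no restriction on $T$ or $\delta$.

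## 2. Problem Setting and Definitions

There are $K\ge2$ arms. In round $t$ the player draws $A_t$ from a distribution $\pi_t$ determined by the past. It receives a fresh sample $R_t\in[0,1]$ from the reward distribution of that arm. We write $\mathbb E_t$ for expectation given the history before round $t$.

Arm $a$ has mean reward $R(a)$ and second moment $m(a)\le R(a)$. Fix a best arm $a^*$ and let
$$\mu\equiv R(a^*),\qquad m\equiv m(a^*)\ge\mu^2,\qquad \Delta(a)\equiv\mu-R(a),\qquad \mathrm{Reg}_T\equiv T\mu-\sum_{t=1}^TR_t .$$
For a distribution $q$ over the arms, put $q^*\equiv q(a^*)$ and $\Delta(q)\equiv\sum_aq(a)\Delta(a)$. The point mass at $a^*$ is $\mathbf e$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Sums over $t$ run from $1$ to $T$ unless indicated otherwise.

## 3. Algorithms

> **Algorithm 1: EXP3.** Parameters: $L\ge\ln K$ and $\alpha\in[1/2,1]$.
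>
> Set $\eta_1=1/K$ and $\hat R_0\equiv0$. For $t=1,2,\dots$:
> 1. Set $\eta_{t+1}=\min\{1/K,\sqrt{L/(Kt)}\}$ and $\varepsilon_t=\alpha\eta_{t+1}$.
> 2. Set $\rho_t(a)\propto e^{\eta_t\hat R_{t-1}(a)}$ and $\pi_t(a)=(1-K\varepsilon_t)\rho_t(a)+\varepsilon_t$.
> 3. Play $A_t\sim\pi_t$ and set $\hat R_t(a)=\hat R_{t-1}(a)+R_t\mathbb I_{\{A_t=a\}}/\pi_t(a)$.

The choice $L=\ln K$, $\alpha=1$ is exactly Algorithm 1 of Seldin et al. [2012].

> **Algorithm 2: EXP3R.** Parameter: $L\in(0,1]$.
>
> For $j=0,1,\dots$: reset $\hat R$ to zero and perform steps 2 and 3 for $2^j$ rounds, with constant rates $\eta=\varepsilon=\min\{1/(2K),\sqrt{L/(K2^j)}\}$.

## 4. Analysis

Let $\ell\equiv\ln(3/\delta)$ and $\Lambda\equiv2+L+\ln T$.

**Theorem 1** *For every stochastic environment, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of EXP3 satisfies*
$$\mathrm{Reg}_T\le\Big(\frac{\ln K}{\sqrt L}+2\alpha\sqrt L\Big)\sqrt{KT}+C\Big(\sqrt{KT\ell}+\ell\sqrt{\frac{KT}L}\Big)+\Lambda^C\,\frac{K^{3/4}T^{1/4}}{\delta}.\tag{1}$$

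The last term is at most $\sqrt{KT}$ once $T\ge K(\Lambda^C/\delta)^4$. In that range:

- With $L=\ln K$, the bound is $(1+2\alpha+o(1))\sqrt{KT\ln K}$ as $K\to\infty$ with $\ell=o(\ln K)$.
- With $L=\ln(3K/\delta)$, the bound is $O(\sqrt{KT\ln(K/\delta)})$.

Inequality (1) is trivial if $T\le KL$ or $\mu\le1/T$, so we exclude these cases in its proof. Then $n\equiv\ln(1/m)\le2\ln T$. For a sufficiently large absolute constant $M$, define
$$r_t\equiv\Delta(\rho_t),\qquad \theta_t\equiv\Big(M+\frac nL\Big)K\eta_t,\qquad h_t\equiv\Big(\sum_a\frac{\rho_t(a)}{\theta_t+\Delta(a)}\Big)^{-1},\qquad S_t\equiv\mathbb I_{\{\rho_t^*<\eta_t\}}.$$
Thus $h_t$ is a regularized harmonic mean of the gaps, and $h_t\le\theta_t+1\le C\Lambda$. We call round $t$ *starved* if $S_t=1$.

Theorem 1 rests on two lemmas. The first shows that the regret has an exponential tail apart from a charge for starved rounds. The second bounds that charge.

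**Lemma 2** *With probability at least $1-\delta/3$,*
$$\sum_tr_t\le\ln K\sqrt{\frac{KT}L}+\sqrt{\frac{LT}K}\sum_am(a)+C\Big(\sqrt{KT\ell}+\ell\sqrt{\frac{KT}L}\Big)+\Lambda^C\Big(K+\sum_th_tS_t\Big).$$

**Lemma 3** $\;\mathbb E\sum_th_tS_t\le\Lambda^CK^{3/4}T^{1/4}$.

The next three results are proved in the supplementary material.

**Theorem 4** *The following lower bounds hold for EXP3.*

*(a) Let $L=\ln K$, $K\to\infty$ and $T\ge K^2$. There are environments in which $\mathrm{Reg}_T\ge(1+2\alpha-o(1))\sqrt{KT\ln K}$ with probability $1-o(1)$.*

*(b) Fix $K,L,\alpha$. Let one arm always pay $1$ and the others always pay $1-\Delta$. There is $c_0=c_0(K,L,\alpha)>0$ such that, for all large $T$ and all $\Delta\in[T^{-1/2}\ln T,\;c_0T^{-1/4}]$,*
$$\mathbb P\{\mathrm{Reg}_T\ge\Delta T/4\}\ge\frac{c_0}{\Delta T^{3/4}}.$$

**Corollary 5** *Fix $K,L,\alpha$. Let $Q_T(\delta)$ be the smallest regret bound that EXP3 satisfies with probability at least $1-\delta$ in every stochastic environment. For every $\beta>0$,*
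$$\lim_{T\to\infty}\frac{\ln Q_T(T^{-\beta})}{\ln T}=\begin{cases}1/2,&\beta\le1/4,\\ 1/4+\beta,&1/4\le\beta\le1/2,\\ 3/4,&\beta\ge1/2.\end{cases}$$

**Theorem 6** *For every stochastic environment, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of EXP3R satisfies*
$$\mathrm{Reg}_T\le C\sqrt{KT}\Big(\frac{\ln K}{\sqrt L}+\ell\sqrt L\Big).$$
*For $L=\ln K/\ln(3K/\delta)$ this is $O(\sqrt{KT\ln K\,\ln(K/\delta)})$.*

### 4.1. Proofs

We omit the index $t$ when discussing a single round. Put $\gamma=\eta_{t+1}/\eta_t$, $d=1-\gamma$ and $b=1/\eta_{t+1}-1/\eta_t$. We have $\eta_{t+1}^{-2}-\eta_t^{-2}\le K/L$, with equality for $t\ge KL+1$. Together with the definitions, this gives
$$\gamma\ge\frac1{\sqrt2},\qquad \frac\eta3\le\varepsilon\le\eta\le\sqrt{\frac{2L}{Kt}},\qquad d\le\ln\frac1\gamma\le\eta b\le\frac{K\eta^2}{2L},\tag{2}$$
and $b\ge\gamma K\eta/(2L)$ for $t\ge KL+1$. In particular, $\sum_tK\eta_t\le3\sqrt{KLT}$ and $\sum_tK\eta_t^2\le C\Lambda^2$. By convexity of $1/y$,
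$$\frac1{\pi(a)}\le\frac1{\rho(a)}+K^2\varepsilon\le\frac1{\rho(a)}+K,\qquad\text{so}\qquad\sum_a\frac{\rho(a)}{\pi(a)}\le2K.\tag{3}$$

We split each update into two steps. The *reward step* replaces $\rho$ by $\rho^+\propto e^{\eta_t\hat R_t}$. A superscript $+$ always refers to this intermediate state, with $\eta$ and $\theta$ unchanged. The *rate step* then produces $\rho_{t+1}\propto(\rho^+)^\gamma$. Since $1\le\sum_a\rho^+(a)^\gamma\le K^d$,
$$K^{-d}\rho^+(a)^\gamma\le\rho_{t+1}(a)\le\rho^+(a)^\gamma.\tag{4}$$

Let $x=\eta R_t/\pi(A_t)\in[0,3]$. For any function $f$ determined by the past,
$$\mathbb E_t[f(A_t)x]=\eta\sum_af(a)R(a),\qquad \mathbb E_t[f(A_t)x^2]=\eta^2\sum_a\frac{f(a)m(a)}{\pi(a)}.$$
Define $J(q)=\ln(1+q(A_t)(e^x-1))$. If $V=\sum_af(a)\rho(a)>0$ with $f\ge0$, and $q=f\rho/V$, then
$$\ln(V/V^+)=J(\rho)-J(q).\tag{5}$$

The next lemma collects variants of the one-step estimates of Auer et al. [2002].

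**Lemma 7** *Let $\zeta=\frac\eta2\sum_am(a)+8K^2\eta^2$. For distributions $q,q'$ determined by the past,*
$$0\le J(q)\le\min\{3,\,7q(A_t)x\},\qquad|J(q)-J(q')|\le7|q(A_t)-q'(A_t)|x,\tag{6}$$
$$\frac{\eta^2m\,q^*(1-q^*)}{5\pi^*}\le\mathbb E_tJ(q)-\eta(\mu-\Delta(q))\le2\mu\eta^2\sum_a\frac{q(a)}{\pi(a)},\tag{7}$$
$$\mathbb E_tJ(\rho)\le\eta(\mu-r)+\eta\min\{4\mu K\eta,\ \zeta\}.\tag{8}$$

**Proof of Lemma 7** On $[0,3]$ we have $e^x-1\le\min\{7x,\,x+2x^2\}$. This gives (6), the upper bound in (7) and, with (3), the first bound in (8).

For $y\in[0,1]$, the second derivative of $x\mapsto\ln(1+y(e^x-1))$ is at least $y(1-y)e^{-x}$. Integrating twice and using $e^{-x}-1+x\ge x^2/5$ on $[0,3]$ gives the lower bound in (7).

If $K\varepsilon>1/2$, then $4K\eta\le\zeta$. Otherwise, use $e^x-1-x\le x^2/(2(1-x/3))$ and
$$1-\frac x3\ge1-\frac{\varepsilon}{\pi(A_t)}=(1-K\varepsilon)\frac{\rho(A_t)}{\pi(A_t)}.$$
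These give $\mathbb E_t[\rho(A_t)(e^x-1-x)]\le\eta^2\sum_am(a)/(2(1-K\varepsilon))\le\eta\zeta$. ■

We record the consequences for $G_t\equiv\ln(1/\rho_t^*)$ and $X_t\equiv(G_t-\ln K)/\eta_t$. Since $G^+-G=J(\rho)-x\mathbb I_{\{A_t=a^*\}}$,
$$-\eta r\le\mathbb E_t(G^+-G)\le-\eta r+4\mu K\eta^2,\qquad\mathbb E_t(G^+-G)^2\le C\mu\eta^2(K+1/\pi^*).\tag{9}$$
By (4), $X_{t+1}\le X^+$ and $G_{t+1}\le G^++K\eta^2$. As $X_1=0$, summing (9) gives
$$\mathbb EG_t\le CL,\qquad\mathbb E\sum_t\eta_tr_t\le C\Lambda^2.\tag{10}$$
We will repeatedly use that $\ln\mathbb Ee^Z\le\mathbb EZ+\mathbb EZ^2$ whenever $Z\le1$. Since $X^+-X\le14K$, for $0<\vartheta\le1/(14K)$ it yields
$$\ln\mathbb E_te^{\vartheta(X_{t+1}-X_t+r_t)}\le4\vartheta\mu K\eta+C\vartheta^2\mu(K+1/\pi^*).\tag{11}$$

**Lemma 8** *Let $h$ be defined with any $\theta>0$. Put $\nu(a)=h\rho(a)/(\theta+\Delta(a))$ and $g=\theta+r-h$. Then $h\ge\theta$, $g\ge0$, $\Delta(\nu)=h-\theta$, $\nu\le(h/\theta)\rho$, and*
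$$\sum_a\frac{(\rho(a)-\nu(a))^2}{\rho(a)}\le\frac g\theta,\qquad\mathbb E_t\ln\frac{h^+}h\le-\eta g+4K\eta^2.\tag{12}$$
*For $\theta=\theta_t$ we also have $\mathbb E_th^+\le(1+CK\eta^2)h$ and $h_{t+1}\le K^dh^+$.*

**Proof of Lemma 8** The first claims follow from the definitions and Jensen's inequality. The sum in (12) is at most
$$\frac h\theta\sum_a\frac{(\rho(a)-\nu(a))^2}{\nu(a)}=\frac h\theta\Big(\frac{\theta+r}h-1\Big)=\frac g\theta.$$
By (5), $\ln(h^+/h)=J(\rho)-J(\nu)$, so (7) and (8) bound its mean. By (3) and (6), its second moment is at most $49\eta^2(g/\theta+2K)$. Now use $e^y\le1+y+2y^2$ for $y\le3$. The total coefficient of $g$ is nonpositive when $\theta\ge98\eta$, which proves the bound on $\mathbb E_th^+$. The last claim follows from (4) and $\theta_{t+1}\le\theta_t$. ■

**Proof of Theorem 1** We have $\mathbb E_t(\mu-R_t)\le r_t+\varepsilon_t\sum_a\Delta(a)$ and $\sum_t\varepsilon_t\le2\alpha\sqrt{LT/K}$. By the Hoeffding-Azuma inequality, with probability at least $1-\delta/3$,
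$$\mathrm{Reg}_T\le\sum_tr_t+2\alpha\sqrt{LT/K}\sum_a\Delta(a)+\sqrt{T\ell/2}.$$
Apply Lemma 2, and apply Markov's inequality to Lemma 3 at level $\delta/3$. Finally, $m(a)+2\alpha\Delta(a)\le1-\Delta(a)+2\alpha\Delta(a)\le2\alpha$. ■

The natural potential $G$ has variance of order $\eta^2m/\pi^*$ per round, which is too large. To prove Lemma 2 we flatten it below the level $\rho^*\approx m\eta/h$, so that its variance can be charged to the regret. Charging variance to regret is the self-bounding idea used by Zimmert and Seldin [2021], among others. The weights $1/(\theta+\Delta(a))$ resemble inverse gap weighting [Abe and Long, 1999], but here they appear only in the analysis.

**Proof of Lemma 2** Let $\lambda=\lambda_0\min\{1,\sqrt{\ell/L}\}$, where the small absolute constant $\lambda_0$ is chosen last. Define
$$V=\rho^*+\frac{\lambda m\eta}h\le2,\qquad Y=\ln\frac2V\ge0,\qquad z=\frac{m\eta}V,\qquad s=1-\frac{\rho^*}V=\frac{\lambda z}h.$$

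*The reward step.* By (5), $Y^+-Y=J(\rho)-J(q)$ with $q=(1-s)\mathbf e+s\nu$. Note that $\Delta(q)\le sh=\lambda z$.

Let $I=\mathbb I_{\{S=0,\ z\ge h\}}$. If $I=1$, then $\pi^*\le2\rho^*$ and $\nu^*\le hV/\theta=(h/z)m\eta/\theta\le1/2$. Hence $q^*\ge\rho^*/V$ and $1-q^*\ge s/2$, and Lemma 7 gives
$$\mathbb E_t(Y^+-Y)\le\eta\big(\zeta-r+\lambda z-Isz/20\big).\tag{13}$$
Furthermore,
$$\sum_a\frac{q(a)^2m(a)}{\rho(a)}\le\frac{2m}V+\frac{2s^2h}\theta\le\frac{4z}\eta.$$
So (3) and (6) give
$$\mathbb E_t(Y^+-Y)^2\le C\eta(K\eta+z).\tag{14}$$

*The rate step.* Use (4), Lemma 8 and $\rho^+(a^*)\le V^+$, followed by the weighted AM-GM inequality:
$$V_{t+1}\ge\gamma K^{-d}V^+\big[(1-s^+)(V^+)^{-d}+s^+\big]\ge\gamma K^{-d}(V^+)^{\gamma+ds^+}.$$
Therefore
$$Y_{t+1}\le(\gamma+ds^+)Y^++d(\ln K+3).\tag{15}$$

*Weights.* The following weights keep $n$ out of the main terms. Let $\kappa\le1/4$ be a constant multiple of $\lambda$, specified below. Put
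$$t_0=KL+1+\frac T{(1+n)^4},\qquad\kappa_t=\kappa\mathbb I_{\{t\ge t_0\}},\qquad w_t=\prod_{i=t}^T\gamma_i^{-2\kappa_i},\qquad\omega_t=\frac{\lambda\eta_{T+1}w_t}{\eta_t}.$$
Then $\omega_t/\omega_{t+1}=\gamma^{1-2\kappa_t}\in[\gamma+\kappa_td,\,1]$ and $\omega_t\le\lambda$. Since $s^+=se^{J(\nu)-J(q)}\le21s$ and $|Y^+-Y|\le3$, inequality (15) implies
$$\omega_{t+1}Y_{t+1}\le\omega_tY^++\omega_t\eta\,b'\big[(21s-\kappa_t)Y+\ln K+6\big],\qquad b'\equiv\gamma^{2\kappa_t}b.$$
Combining this with (13) and (14), we get
$$\ln\mathbb E_te^{\omega_{t+1}Y_{t+1}-\omega_tY_t}\le\omega_t\eta\big[-r+\zeta+b(\ln K+6)+C\lambda K\eta+\mathcal E\big],\tag{16}$$
where, for an absolute constant $C_1$,
$$\mathcal E\equiv C_1\lambda z-Isz/20+b'(21s-\kappa_t)Y.$$

*The remainder.* Choose $C_2\ge1$ with $C_1/C_2+42/\sqrt{C_2}\le1/20$, and set $\kappa=(21+4C_1)C_2\lambda$. We claim that
$$\mathcal E\le C\lambda\big(r+K\eta+\theta\,\mathbb I_{\{t<t_0\}}\big)+ChS/\lambda.\tag{17}$$
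Write $Y=\ln(2K)+n+\ln(z/(K\eta))$. By (2) and $\ln y\le\sqrt y$,
$$bY\le\theta+\sqrt{K\eta z}\le h+\sqrt{hz}.$$
There are four cases.

1. If $S=1$, then $z\le h/\lambda$ gives $\mathcal E\le Ch/\lambda$.
2. If $S=0$ and $z\ge C_2h$, then $I=1$ and $\lambda\le s/C_2$. So $\mathcal E\le sz(C_1/C_2-1/20+42/\sqrt{C_2})\le0$.
3. If $z<C_2h$ and $t<t_0$, then $s\le C_2\lambda$. So $\mathcal E\le C\lambda h\le C\lambda(r+\theta)$.
4. If $z<C_2h$ and $t\ge t_0$, then $\mathcal E\le C_1\lambda(z-4C_2b'Y)$. This suffices when $z\le\eta$. When $z>\eta$ we have $V<m$, so $Y\ge n$. Also $b'\ge K\eta/(4L)$, and hence $z-4C_2b'Y\le C_2(r+\theta-K\eta n/L)=C_2(r+MK\eta)$.

This proves (17).

*Summation.* Insert (17) in (16), iterate over $t$, and apply Markov's inequality. Since $Y_{T+1}\ge0$ and $Y_1\le\ln(2K)$, with probability at least $1-e^{-\ell}$,
$$\begin{aligned}(1-C\lambda)\sum_tw_tr_t\le{}&\frac{\ell}{\lambda\eta_{T+1}}+w_1K\ln(2K)+\sum_tw_t\big[\zeta_t+b_t(\ln K+6)\big]\\&+C\sum_tw_t\Big[\lambda K\eta_t+\lambda\theta_t\mathbb I_{\{t<t_0\}}+\frac{h_tS_t}\lambda\Big].\end{aligned}$$
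By (2), $1\le w_t\le\min\{(2T/t)^\kappa,\,2(1+n)\}$. In particular, $w_t-1\le4\kappa(2T/t)^{1/4}$. It follows that
$$\sum_t(w_t-1)K\eta_t\le C\lambda\sqrt{KLT},\qquad\sum_{t<t_0}w_t\theta_t\le C(1+n)^2\sqrt{KLt_0}\le C\sqrt{KLT}+K\Lambda^C.$$
We also have $\zeta_t+b_t(\ln K+6)\le CK\eta_t$, and
$$\sum_t\zeta_t\le\sqrt{LT/K}\sum_am(a)+CK\Lambda^2,\qquad\sum_tb_t\le\frac1{\eta_{T+1}}=\sqrt{KT/L}.$$
Take $\lambda_0$ small enough that $\kappa\le1/4$ and $C\lambda\le1/2$, and divide by $1-C\lambda$. This bounds $\sum_tr_t$ by the first two terms of the lemma plus
$$C\lambda\sqrt{KLT}+C\frac\ell\lambda\sqrt{\frac{KT}L}+\Lambda^C\Big(K+\sum_th_tS_t\Big).$$
Substituting the value of $\lambda$ finishes the proof. ■

To prove Lemma 3 we group the starved rounds into episodes. Lemma 9 controls how often an episode starts, and Lemma 10 controls its length and cost.

**Lemma 9** *Let $Z_t$ be the indicator of $\eta_t\le\rho_t^*\le\min\{e^4\eta_t,1/2\}$. Then $\mathbb E\sum_th_tZ_t\le K\Lambda^C/m$.*

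**Proof of Lemma 9** Let $F=\ln(2/(\rho^*+\eta))\in[0,C\Lambda]$ and $f=\rho^*/(\rho^*+\eta)$. By (5), $F^+-F=J(\rho)-J(q)$ with $q=f\mathbf e+(1-f)\rho$. When $Z=1$ we have $q^*(1-q^*)\ge c$ and $\pi^*\le C\eta$. Thus
$$\mathbb E_t(F^+-F)\le-\eta fr+4K\eta^2-c\eta mZ.$$
By (6) and $|\rho-\nu|\le(h/\theta)\rho$,
$$\mathbb E_t|(h^+-h)(F^+-F)|\le C\frac{h^2}\theta f\eta^2\sum_a\frac{\rho(a)}{\pi(a)}|\mathbf e(a)-\rho(a)|\le ChfK\eta^2\Big(1+\frac r\theta\Big).$$
Since $\theta\ge MK\eta$, the right side is at most $CK\eta^2h+\eta fhr$ for large $M$. Together with Lemma 8, these estimates give
$$\mathbb E_t(h^+F^+)\le hF-c\eta mhZ+C\Lambda K\eta^2h.$$
The rate step multiplies $h/\eta$ by at most $K^d/\gamma\le1+CK\eta^2$ and increases $F$ by at most $\ln(K^d/\gamma)$. Hence $\Psi=hF/\eta\ge0$ satisfies
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-cmh_tZ_t+C\Lambda K\eta_th_t.$$
Sum over $t$, using $\Psi_1\le K\Lambda^C$, $h_t\le\theta_t+r_t$ and (10). ■

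Define $u_t\equiv\ln(\eta_t/\rho_t^*)$ and $N_t\equiv(u_t+7)/\eta_t$. By (2) and (4),
$$\gamma u^+-K\eta^2\ln(e/\eta)\le u_{t+1}\le\gamma u^++d\ln(K\eta).\tag{18}$$
Let $t_1=\lceil C_3KL^3/m^2\rceil$ for a large absolute constant $C_3$. For $t\ge t_1$ we have $K\eta_t\le e^{-7}$, so $N_{t+1}\le N^+$. Moreover, $u_t>-1$ implies $u_{t+1}\ge-5$ and hence $N_{t+1}>0$.

**Lemma 10** *Let $\xi\in[-1,0]$ and $t_1\le\tau\le T$. Condition on a history before round $\tau$ with $u_\tau>\xi$. Let $\sigma$ be the first later round with $u_\sigma\le\xi$, and let $p_t=\mathbb P\{\sigma>t\}$. For $\tau\le t\le T$,*
$$\mathbb EN_{t\wedge\sigma}\le2N_\tau,\qquad p_t\le\frac{CN_\tau}{\sqrt{m(t-\tau+1)}}\Big(\frac L{Kt}\Big)^{1/4}.\tag{19}$$
*Furthermore,*
$$\mathbb E\sum_{t=\tau}^Th_t\mathbb I_{\{\sigma>t\}}\le4h_\tau\sum_{t=\tau}^Tp_t\le\frac{Ch_\tau N_\tau}{\sqrt m}\Big(\frac{LT}K\Big)^{1/4}.\tag{20}$$

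**Proof of Lemma 10** For (19) we adapt the standard hitting-time estimate for nonnegative supermartingales [Levin and Peres, 2017, Chapter 17].

For $\tau\le t<\sigma$ we have $\rho^*\le e\eta\le1/14$ and $\pi^*\le4\eta$. When $a^*$ is played, $G-G^+\ge x(1-7\rho^*)\ge x/2$. Thus
$$\mathbb E_t(N^+-N)\le4K\eta,\qquad\mathbb E_t(N-N^+)_+^2\ge\frac m{16\eta}.$$
Put $W=N_\tau+4\sum_{t=\tau}^TK\eta_tp_t$, so that $\mathbb EN_{t\wedge\sigma}\le W$. For $Q>0$ and $t<\sigma$, the inequality $e^y\ge1+y+y_+^2/2$ gives
$$\mathbb E_te^{-N_{t+1}/Q}-e^{-N_t/Q}\ge-\frac{4K\eta_t}Q+\frac{m\,e^{-N_t/Q}}{32\eta_tQ^2}.$$
Summing, and using $1-e^{-N_\tau/Q}\le N_\tau/Q$, we obtain
$$32WQ\ge\sum_{i=\tau}^t\frac m{\eta_i}\,\mathbb E\big[e^{-N_i/Q};\,\sigma>i\big]\ge\Big(p_t-\frac WQ\Big)\sum_{i=\tau}^t\frac m{\eta_i}.$$
Choose $Q^2=\sum_{i=\tau}^tm/\eta_i\ge cm(t-\tau+1)\sqrt{Kt/L}$. Then $p_t\le33W/Q$. Inserting this in the definition of $W$ gives
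$$W\le N_\tau+CW\Big(\frac{KL^3}{m^2}\Big)^{1/4}\sum_{t\ge\tau}\frac{t^{-3/4}}{\sqrt{t-\tau+1}}\le N_\tau+CW\Big(\frac{KL^3}{m^2\tau}\Big)^{1/4}.$$
For large $C_3$ this implies $W\le2N_\tau$, which proves (19).

For (20), define $\bar h_t$ and $\bar\nu_t$ as in Lemma 8 with $\theta$ frozen at $\theta_\tau$. Then $\bar h_t\ge h_t$ for $t\ge\tau$. Let $D_t=\mathrm{KL}(\nu_\tau\|\bar\nu_t)$, so that $D_\tau=0$ and $D^+-D=J(\bar\nu)-\nu_\tau(A_t)x$. By (3), (7) and Lemma 8,
$$\mathbb E_t(D^+-D)\le\eta(h_\tau-\bar h)+4K\eta^2\bar h/\theta_\tau\le\eta(h_\tau-\bar h/2).$$
Let $\phi$ be the distribution proportional to $1/(\theta_\tau+\Delta(a))$. Then $\bar\nu_{t+1}\propto(\bar\nu^+)^\gamma\phi^d$, and the normalizer is at most one by Hölder's inequality. Hence
$$D_{t+1}\le\gamma D^++d\,\mathrm{KL}(\nu_\tau\|\phi).$$
By Jensen's inequality, $\mathrm{KL}(\nu_\tau\|\phi)\le\ln\sum_a\nu_\tau(a)/\phi(a)\le\ln(Kh_\tau/\theta_\tau)$. By (2), $b\ln(Kh_\tau/\theta_\tau)\le h_\tau$. Therefore
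$$\mathbb E_t\frac{D_{t+1}}{\eta_{t+1}}\le\frac{D_t}{\eta_t}+2h_\tau-\frac{h_t}2.$$
Optional stopping at $\sigma\wedge(T+1)$ gives the first inequality in (20). Summing (19) gives the second. ■

**Proof of Lemma 3** We distinguish two cases according to the size of $\mu$.

*Small rewards: $\mu\le c\Lambda^{-4}$.* Choose $t_2=\lceil CK\Lambda^3\rceil$ so that $K\eta_t\le1/(100\Lambda)$ for $t\ge t_2$. Let $\sigma$ be the first round $t\ge t_2$ with $X_t>1/\eta_t$, that is, with $\rho_t^*<1/(eK)$. In every round before $\sigma$ we have $1/\pi^*\le CK\Lambda^2$. This follows from the exploration floor before $t_2$, and from (3) afterwards.

Fix $t\in[t_2,T]$ and apply (11) with $\vartheta=4\Lambda\eta_t$. For small $c$ it gives
$$\ln\mathbb Ee^{\vartheta X_{t\wedge\sigma}}\le C\mu\Lambda^5\le\Lambda.$$
Hence $\mathbb P\{\sigma=t\}\le e^{-3\Lambda}\le T^{-3}$. No round in $[t_2,\sigma)$ is starved, so $\mathbb E\sum_th_tS_t\le C\Lambda(t_2+1)\le K\Lambda^C$. This suffices because $T>KL$.

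*Large rewards: $\mu>c\Lambda^{-4}$.* Now $1/m\le\Lambda^C$, and the rounds before $t_1$ contribute at most $K\Lambda^C$. For $\xi\in[-1,0]$, call a maximal run of rounds in $[t_1,T]$ with $u_t>\xi$ an *episode*. The episodes cover all remaining starved rounds. By (20), it suffices to find $\xi$ with
$$\mathbb E\sum_{\tau\text{ starts an episode}}h_\tau N_\tau\le K\Lambda^C.\tag{21}$$

An episode starting at $t_1$ contributes at most $C\Lambda(\mathbb EG_{t_1}+7)/\eta_{t_1}\le K\Lambda^C$.

If an episode starts at $t+1>t_1$, then $N_{t+1}\le N^+$ implies
$$u_t\le\xi<u_{t+1}\le u^+\le u_t+J(\rho_t)\le u_t+3.$$
Consequently $Z_t=1$ and $h_{t+1}N_{t+1}\le Ch_t/\eta_t$. The set of $\xi$ for which this happens has measure at most $J(\rho_t)$, and $\mathbb E_tJ(\rho_t)\le7\eta_t$. Averaged over $\xi\in[-1,0]$, these episodes therefore contribute at most $C\,\mathbb E\sum_th_tZ_t$. By Lemma 9, some $\xi$ satisfies (21). ■

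### 4.2. Comparison with Other Regret Bounds

The closest result is Theorem 1 of Seldin et al. [2012], of order $(\ln K)\sqrt{KT\ln(K/\delta)}$. Our Theorem 1 saves a factor $\ln K$ when $T$ exceeds roughly $K/\delta^4$, and Theorem 6 saves $\sqrt{\ln K}$ for all $T$ and $\delta$. We compare with their bound as stated and do not rely on it. Its proof uses a Bernstein inequality asserted for all times at once with no iterated logarithm, which the law of the iterated logarithm rules out.

The table lists the coefficient of $\sqrt{KT\ln K}$ for tunings that do not depend on $\delta$.

| Algorithm | Guarantee | Needs $T$ | Coefficient |
|---|---|---|---|
| EXP3.P [Bubeck and Cesa-Bianchi, 2012] | high probability | yes | $5.15$ |
| EXP3-IX [Neu, 2015] | high probability | yes | $2\sqrt2$ |
| EXP3-IX [Neu, 2015] | high probability | no | $4$ |
| Loss-based EXP3 [Bubeck and Cesa-Bianchi, 2012] | expectation | no | $2$ |
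| EXP3, $\alpha=1$ (Theorem 1) | high probability | no | $3$ |
| EXP3, $\alpha=1/2$ (Theorem 1) | high probability | no | $2$ |

The earlier high-probability bounds in the table also hold against adversaries, have explicit lower-order constants, and contain no term polynomial in $1/\delta$. Our advantage over them concerns stochastic environments with large $K$, $\ell=o(\ln K)$ and long horizons. Other algorithms avoid $\sqrt{\ln K}$ altogether in expectation [Audibert and Bubeck, 2009; Zimmert and Seldin, 2021]. Theorem 4(a) shows that EXP3 at its usual rate does not.

A term linear in $\ln(1/\delta)$ is the known price of not knowing $\delta$ [Gerchinovitz and Lattimore, 2016]. Heavy regret tails are also known for index policies [Audibert et al., 2009], and Simchi-Levi et al. [2023] study the general trade-off between tails and expected regret. Corollary 5 identifies the corresponding behavior for EXP3.

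## 5. Discussion

In stochastic environments, unbiased importance weighting attains the leading term of the anytime in-expectation bound with high probability. With a decreasing learning rate, regret $T^{1/2+o(1)}$ holds down to failure probability about $T^{-1/4}$ and no further. Restarts remove this limit.

We have not optimized the lower-order constants or the power of $\Lambda$, and Theorem 4(b) does not track the dependence on $K$. We also leave open whether some tuning of EXP3 achieves $O(\sqrt{KT\ln(K/\delta)})$ for all $T$ and $\delta$.

# Supplementary Material

## Appendix A. Proof of Theorem 4(a)

Let $k=\lceil K/L^2\rceil$ and
$$\Delta=\sqrt{K/(LT)}\,\ln(k/L)=(1-o(1))\sqrt{KL/T}.$$
Rewards are deterministic: $a^*$ pays $1$, another $k$ arms pay $1-\Delta$, and the rest pay $0$. Let $\mathcal N$ be the set of arms with positive reward. We first show that $a^*$ is played only $o(T)$ times.

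Let $q_1$ give mass $1/2$ to $a^*$ and $1/(2k)$ to every other arm in $\mathcal N$. Define
$$q_t(a)=q_1(a)\exp\big(\eta_t[\hat R_{t-1}(a)-(t-1)R(a)-P_t]\big),$$
where $P_t$ normalizes $q_t$. By unbiasedness, $\mathbb E\,\mathrm{KL}(q_1\|q_t)=\eta_t\mathbb EP_t$. The rate step cannot increase $P_t$, by the power mean inequality. Thus $e^y\le1+y+2y^2$ for $y\le3$ gives
$$\mathbb E_tP_{t+1}\le P_t+2\eta_t\sum_a\frac{q_t(a)}{\pi_t(a)},\qquad P_1=0.$$

Put $\Gamma_t=e^{\eta_t\Delta(t-1)}/k\in[1/k,1/L]$. Conditioned on $\mathcal N$, the distribution $\rho_t$ is obtained from $q_t$ by multiplying the mass of $a^*$ by $\Gamma_t$ and normalizing. With (3), this gives
$$\sum_a\frac{q_t(a)}{\pi_t(a)}\le\frac{2k}{\rho_t(\mathcal N)}+K^2\eta_t.$$
Arms outside $\mathcal N$ have $\hat R\equiv0$, so
$$1/\rho_t(\mathcal N)\le\min\big\{K/k,\ 1+Ke^{-\eta_t\hat R_{t-1}(a^*)}\big\}.$$
Applying $e^{-y}\le1-y/4$ on $[0,3]$ round by round yields $\mathbb Ee^{-\eta_t\hat R_{t-1}(a^*)}\le e^{-\eta_t(t-1)/4}$. This is at most $1/K$ for $t\ge17KL$. Summing, we find $\mathbb EP_t\le Ck\sqrt{Lt/K}+CKL\ln(et)$. Therefore
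$$\mathbb E\,\mathrm{KL}(q_1\|q_t)\le CkL/K+CL^{3/2}\sqrt{K/t}\,\ln(et)=o(1),$$
uniformly for $K^{3/2}\le t\le T$. By Pinsker's and Markov's inequalities, $q_t^*\le3/4$ with probability $1-o(1)$, and then $\rho_t^*\le3\Gamma_t\le3/L$. So the number $n_*$ of plays of $a^*$ has expectation $o(T)$.

The number $n_0$ of plays outside $\mathcal N$ stochastically dominates a sum of independent Bernoulli variables with means $(K-k-1)\varepsilon_t$. These means sum to $(2\alpha-o(1))\sqrt{KLT}$. Hence, with probability $1-o(1)$,
$$\mathrm{Reg}_T=\Delta(T-n_*)+(1-\Delta)n_0\ge(1+2\alpha-o(1))\sqrt{KLT}.\qquad■$$

## Appendix B. Proofs of Theorem 4(b) and Corollary 5

In this appendix constants may depend on $K,L,\alpha$. In every environment, (11) and $\pi_i^*\ge\eta_i/3$ imply that, for large $t$,
$$\mathbb E\exp\Big(t^{-3/4}\Big(X_t+\sum_{i<t}r_i\Big)\Big)\le C.\tag{22}$$

**Proof of Theorem 4(b)** We show that the best arm can become starved near round $\Delta^{-2}$ and remain so until round $T$.

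*Becoming starved.* Fix $a'\ne a^*$ and let $v_t=\eta_t(\hat R_{t-1}(a')-\hat R_{t-1}(a^*))\le G_t$. Consider large $t\le\Delta^{-2}$, so that $\Delta\le C\eta_t$. Since $\mathbb Ev_t=-\eta_t(t-1)\Delta\ge-C$, inequality (10) gives $\mathbb E|v_t|\le C$.

For a large constant $D$, define the convex function
$$\psi(v)=\int_{-\infty}^v(1+e^{-y/4})^{-D}\,dy.$$
It satisfies $0\le\psi(v)\le4+v_+$, $0<\psi'\le1$ and $\psi''(v)\ge(D/8)e^{-v_+/4}\psi'(v)$. Both $\ln\psi'$ and $\ln\psi''$ are $D$-Lipschitz. Put $\bar v=\gamma v$, so that $\mathbb E_tv_{t+1}=\bar v-\eta_{t+1}\Delta$.

Suppose first that $v\le2\ln(1/\eta)$. Then $\pi^*\le e^{-v_+}+\eta\le2e^{-v_+/2}$. If $a^*$ is played, $v_{t+1}=\bar v-y$, where
$$y=\eta_{t+1}/\pi^*\ge y_0\equiv\eta e^{v_+/3}/3,\qquad y_0\le\eta^{1/3}.$$
Let $B(y)=\psi(\bar v-y)-\psi(\bar v)+y\psi'(\bar v)$. By convexity, $B(y)/y$ is nondecreasing. For $t$ large in terms of $D$,
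$$\pi^*B(y)\ge\eta_{t+1}\frac{B(y_0)}{y_0}\ge\frac{\eta_{t+1}y_0\psi''(\bar v)}4\ge cD\eta^2e^{v_+/12}\psi'(\bar v).$$
For such $t$ we also have $\psi(\bar v)\ge\psi(v)-2dv_+\psi'(\bar v)$. Bounding $\psi$ below by its tangent at $\bar v$ on the other outcomes, we get
$$\mathbb E_t\psi(v_{t+1})-\psi(v)\ge\eta^2\psi'(\bar v)\big[cDe^{v_+/12}-C(1+v_+)\big].$$
Here $c$ and $C$ do not depend on $D$, so we can fix $D$ to make the bracket at least one.

If instead $v>2\ln(1/\eta)$, convexity bounds the drift below by $-C\eta^2v$. In this case $u\ge v/2\ge1$.

With probability at least $1/2$ we have $|v_t|\le C$, and then $\psi'(\bar v)\ge c$. Combining the two cases gives
$$\mathbb E\psi(v_{t+1})-\mathbb E\psi(v_t)\ge\eta_t^2\big(c-C\,\mathbb E[u_t;\,u_t\ge1]\big).$$
Sum over $t\in[c_1\Delta^{-2},\Delta^{-2}]$. The left side totals at most $C$ by (10), while $\sum\eta_t^2\ge c\ln(1/c_1)$. For small $c_1$, this interval must therefore contain a deterministic $\tau$ with $\mathbb E[u_\tau;\,u_\tau\ge1]\ge c$.

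Let $U_t=u_t/\eta_t\le X_t$. Since $\tau\le T/\ln^2T$, inequality (22) gives $\mathbb E[U_\tau;\,U_\tau>T^{3/4}]=o(1)$. Thus the event $E=\{u_\tau\ge1,\ U_\tau\le T^{3/4}\}$ satisfies
$$\mathbb E[U_\tau;E]\ge c/\Delta.\tag{23}$$

*Remaining starved.* Condition on a history in $E$ and apply Lemma 10 with $\xi=0$ and $m=1$. Note that $U_\tau\le N_\tau\le8U_\tau$. By (9) and (18),
$$\mathbb E_t(U_{t+1}-U_t)\ge-\Delta-C\eta_t\ln T.$$
With (19), for small $c_0$ and large $T$,
$$\mathbb EU_{T\wedge\sigma}\ge U_\tau\big(1-C\Delta T^{1/4}-C\tau^{-1/4}\ln T\big)\ge U_\tau/2.$$
Since $U_\sigma\le0$, it follows that $\mathbb E[N_T;\,\sigma>T]\ge U_\tau/2$.

Before $\sigma$ we have $0\le N_{t+1}\le N^+$, so (9) gives $\mathbb E_tN_{t+1}^2\le N_t^2+C\eta_tN_t+C/\eta_t$. Using (19) again,
$$\mathbb EN_{T\wedge\sigma}^2\le N_\tau^2+CN_\tau\sqrt T+C\sum_{t=\tau}^T\frac{p_t}{\eta_t}\le CU_\tau T^{3/4}.$$
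The Cauchy-Schwarz inequality now yields $p_T\ge cU_\tau T^{-3/4}$. By (23), with unconditional probability at least $c/(\Delta T^{3/4})$, every round in $[T/2,T]$ is starved.

In a starved round $\pi_t^*\le2\eta_t$. An exponential moment bound shows that $a^*$ is played in more than $T/4$ starved rounds with probability at most $e^{C\sqrt T-T/4}$. Removing this event leaves $\mathrm{Reg}_T\ge\Delta T/4$ with the claimed probability. ■

**Proof of Corollary 5** Theorem 1 bounds the exponent above by $\max\{1/2,\,1/4+\beta\}$. Since $X_t\ge-\ln K/\eta_t$, inequality (22) and the Hoeffding-Azuma inequality also bound it by $3/4$.

If one arm pays $1$ and the others pay $0$, exploration alone costs $c\sqrt T$ with probability tending to one. So the exponent is at least $1/2$. For $1/4<\beta<1/2$, apply Theorem 4(b) with $\Delta=c_0T^{\beta-3/4}/2$. The case $\beta\ge1/2$ follows by monotonicity in $\beta$. ■

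## Appendix C. Proof of Theorem 6

Consider one epoch of length $T'$, with its rounds numbered from one. Here $K\eta\le1/2$, $K\eta^2T'\le1$ and $\pi\ge\rho/2$. There is no rate step, and (6), (11) and (12) remain valid.

Fix $\ell'\ge1$ and let $\theta=C_4K\eta\ell'$ for a large absolute constant $C_4$. We claim that, with probability at least $1-2e^{-\ell'}$,
$$\sum_{t\le T'}r_t\le C\Big(\frac{\ln K}\eta+\theta T'\Big).\tag{24}$$
This is trivial for $\theta\ge1$, so assume $\theta<1$. Let $\sigma$ be the first round with $r_t\le\theta$, or $T'+1$ if there is none.

*Before $\sigma$.* As long as $X_t\le1/\eta$, we have $1/\pi_t^*\le2eK$. For $\vartheta=\eta\ell'$, the right side of (11) is then at most $\vartheta\theta/2\le\vartheta r_t/2$. Hence
$$\exp\Big(\vartheta\Big(X_t+\frac12\sum_{i<t}r_i\Big)\Big),$$
stopped at $\sigma$ or when $X_t$ first exceeds $1/\eta$, is a supermartingale. By Ville's maximal inequality, it stays at most $e^{\ell'}$ with probability at least $1-e^{-\ell'}$. On that event the second stopping condition never occurs. Since $X_\sigma\ge-\ln K/\eta$, we get $\sum_{t<\sigma}r_t\le2(1+\ln K)/\eta$.

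*From $\sigma$ on.* Define $h_t$ and $g_t$ as in Lemma 8 with this $\theta$, and let $H_t=\ln(h_t/\theta)\ge0$. If $\sigma\le T'$, then $H_\sigma\le\ln2$. By (6) and (12), the increments of $H$ are at most $14\eta$ and have conditional second moment at most $98\eta^2g_t/\theta$. For large $C_4$,
$$\ln\mathbb E_te^{\ell'(H_{t+1}-H_t)}\le\ell'\big(-\eta g_t/2+4K\eta^2\big).$$
By Ville's inequality, with probability at least $1-e^{-\ell'}$,
$$H_t+\frac\eta2\sum_{\sigma\le i<t}g_i\le\ln2+4+1\le6\qquad\text{for all }\sigma\le t\le T'+1.$$
Since $r_t\le g_t+h_t$, these rounds contribute at most $12/\eta+e^6\theta T'$. This proves (24).

*Summing over epochs.* Let round $T$ belong to epoch $j_0$. In epoch $j\le j_0$ use $\ell'=\ell+1+j_0-j$. The total failure probability is at most $2\delta/3$.

An epoch with $\eta=1/(2K)$ has $2^j\le4K$, so its contribution to $\sum_t\Delta(\pi_t)$ is at most $2\sqrt{K2^j}$. In every other epoch, (24) and the exploration cost $K\eta2^j$ give a contribution of at most
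$$C\sqrt{K2^j}\Big(\frac{\ln K}{\sqrt L}+(\ell+1+j_0-j)\sqrt L\Big).$$
Summing over $j$ gives $C\sqrt{KT}(\ln K/\sqrt L+\ell\sqrt L)$. Finally, the Hoeffding-Azuma inequality at level $\delta/3$ adds $\sqrt{T\ell/2}$, which this bound absorbs. ■
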